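# Grammar-Aligned Decoding under Bounded Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Grammar-constrained decoding (GCD) produces grammatical outputs, but with the wrong probabilities. The ASAp algorithm of Park et al. removes this bias in the limit, with no bound on its speed. We determine how fast any black-box decoder can remove it when GCD is *locally* reasonable, meaning that at every valid prefix its next-token probabilities are within a fixed factor $\kappa$ of the aligned ones. For outputs of length $n$, the worst-case number of model queries needed for constant total variation error is
$$\Big(\frac{\kappa+1}{2\sqrt\kappa}\Big)^{n+o(n)}.$$
For smaller budgets, we determine the best achievable KL divergence up to $o(n)$. The lower bounds hold for every rational $\kappa>1$ on a fixed regular grammar. A new recursive decoder matches them on every grammar over a fixed vocabulary. It beats the exponent of importance sampling: for $\kappa=2$ it uses about $1.061^n$ queries, whereas ASAp, constrained adaptive rejection sampling, and standard sequential Monte Carlo need at least about $1.260^n$ in the worst case. The results are asymptotic and concern query complexity.

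## 1 Introduction

A language model can be made to follow a grammar by masking, at each step, the tokens that cannot lead to a valid output [2]. Park et al. [1] showed that this procedure, *grammar-constrained decoding* (GCD), does not sample from the model conditioned on the grammar. They named the latter task *grammar-aligned decoding* (GAD) and proved that their algorithm ASAp solves it in the limit. They also observed slow convergence and left faster methods to future work.

Later decoders use adaptive rejection sampling [3], Markov chains [4], or sequential Monte Carlo (SMC) [5]. For arbitrary models, none can improve much on exhaustive search in the worst case, because the model can hide almost all of its grammatical mass on one string [6]. On such a model, however, GCD's probability for a single token can be wrong by an enormous factor. These examples do not address bias that builds up from many moderate errors.

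This paper studies that situation. We assume that each next-token probability of GCD is within a factor $\kappa$ of the aligned one, and we find the optimal worst-case trade-off between queries and bias, to first order in the length $n$. At one end of the trade-off, no subexponential budget improves on the worst-case KL divergence of GCD by a constant factor. At the other end, the bias disappears at $\lambda^{n+o(n)}$ queries, where $\lambda=(\kappa+1)/(2\sqrt\kappa)$.

The second endpoint comes earlier than one might expect. Importance sampling needs about $e^{\mathrm{KL}}$ samples [7], and we show that ASAp and several of its successors are subject to the same barrier. The true exponent is instead the *Chernoff information* between the two next-token distributions. As $\kappa\to1$, it is a quarter of the KL exponent. We attain it with an algorithm called *Nested Estimation by Sweeping the Trie* (NEST). NEST deliberately draws too few samples in each block of tokens, and it recovers the lost accuracy by following those samples to the end of the string.

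The analysis needs less than a bound on every token. Suppose that the length is at most $k$ windows, and that from every valid prefix the GCD and aligned distributions of the next window overlap in mass at least $\alpha$. Then $\alpha^{-(k+1)}$ queries suffice for constant error, up to a factor $(n|\Sigma|)^{O(k)}$, where $\Sigma$ is the vocabulary. The exponent $k+1$ is optimal for every fixed $k$.

## 2 Decoding under Bounded Distortion

In this section, we define the query model and the notion of distortion, and we state the main result.

**Models and Grammars.** As in the fixed-length formulation of [1], a model is a distribution $P$ on $\Sigma^n$, with $n,|\Sigma|\ge2$. We assume that all its next-token probabilities are positive. Let $\mathcal L\subseteq\Sigma^n$ be the nonempty set of length-$n$ *sentences* of the grammar. A prefix is *valid* if some sentence extends it.

The *expected future grammaticality* (EFG) $c(u)$ is the probability that $P$ completes $u$ to a sentence. With $Z=P(\mathcal L)$, the target of GAD is
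$$Q(w)=\mathbf 1[w\in\mathcal L]\,P(w)/Z .$$
GCD samples from the distribution $G$ whose conditional $G(a\mid u)$ is $P(a\mid u)$ renormalized over the tokens $a$ for which $ua$ is valid.

**Decoders.** A *query* submits any prefix $u$ and returns the vector $P(\cdot\mid u)$. A *decoder* is a randomized algorithm that knows the grammar, makes adaptive queries, and outputs a sentence. We write $\mu$ for its output distribution. We measure bias by $\mathrm{KL}(\mu\|Q)$, as in [1], and by the total variation distance $\mathrm{TV}(\mu,Q)$. One iteration of ASAp costs at most $n$ queries.

**Distortion.** A model has *distortion at most $\kappa$* on a grammar if, for every valid prefix $ua$,
$$\frac1\kappa\ \le\ \frac{Q(a\mid u)}{G(a\mid u)}=\frac{c(ua)}{\sum_b G(b\mid u)\,c(ub)}\ \le\ \kappa .$$
This holds, for instance, if the EFGs of the tokens allowed at any one step are within a factor $\kappa$ of each other. It places no lower bound on $Z$.

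**The Optimal Trade-off.** For $\kappa>1$, define
$$p=\frac1{\kappa+1},\qquad D(r)=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p},\qquad \lambda=e^{D(1/2)}=\frac{\kappa+1}{2\sqrt\kappa}.$$

**Theorem 1.** *Fix $\kappa>1$. Let $r\in[p,\tfrac12]$ and $\varepsilon\in(0,1)$.*

*For every grammar, there are decoders with the following guarantees on all models of distortion at most $\kappa$. The implied constants depend only on $\kappa$ and $|\Sigma|$.*

- *(a) With $\exp\big(nD(r)+O(\sqrt{n\log n})\big)$ queries, $\mathrm{KL}(\mu\|Q)\le(1-2r)\,n\ln\kappa+O(\sqrt{n\log n})$.*
- *(b) With $\varepsilon^{-3}\lambda^n\exp\big(O(\sqrt{n\log n})\big)$ queries, $\mathrm{TV}(\mu,Q)\le\varepsilon$.*

*If $\kappa$ is rational, there is a regular grammar, depending only on $\kappa$, on which every decoder making at most $T$ queries satisfies the following.*

- *(c) If $T+1\le e^{(n-1)D(r)}/n$, then $\mathrm{KL}(\mu\|Q)\ge(1-2r)(n-2)\ln\kappa-\ln2$ for some model of distortion at most $\kappa$.*
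- *(d) If $\mathrm{TV}(\mu,Q)\le\varepsilon$ for all models of distortion at most $\kappa$, then $T+1\ge\big(\frac{1-\varepsilon}2\big)^{3/2}\lambda^{n-1}$.*

**Example 1 (Distortion two).** Take $\kappa=2$ and ignore lower-order terms. The worst-case KL divergence of GCD is $0.231n$, which corresponds to $r=1/3$. Halving it ($r=5/12$) costs $1.015^n$ queries, and removing it ($r=1/2$) costs $1.061^n$. By Proposition 1 below, ASAp needs at least $2^{n/3}\approx1.260^n$ iterations to remove it.

We use two standard binomial estimates [12, Chapter 11]. For integers $0\le i\le s$ and for $r\ge p$,
$$\Pr[\mathrm{Bin}(s,p)=i]\ge\frac{e^{-sD(i/s)}}{s+1},\qquad \Pr[\mathrm{Bin}(s,p)\ge rs]\le e^{-sD(r)}. \tag{1}$$

## 3 Nested Estimation by Sweeping the Trie (NEST)

In this section, we present the decoder and prove parts (a) and (b) of Theorem 1.

For a valid prefix $u$, define the rescaled EFG
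$$h(u)=\frac{P(u)\,c(u)}{G(u)}=Z\,\frac{Q(u)}{G(u)}.$$
The empty prefix $\varnothing$ has $h(\varnothing)=Z$, and
$$h(u)=\sum_aG(a\mid u)\,h(ua),\qquad \frac{h(uv)}{h(u)}=\frac{Q(v\mid u)}{G(v\mid u)}. \tag{2}$$
For a sentence $w$, the value $h(w)=P(w)/G(w)$ can be computed with $n$ queries. At shorter prefixes, $h$ must be estimated.

**Overview of the Algorithm.** Suppose that at all long prefixes we can estimate $h$ without falling short by more than a factor $K$. We want the same guarantee at a prefix $u$ that is $s$ tokens shorter. Let $\alpha$ be the overlap of $G$ and $Q$ on those $s$ tokens.

We first draw $N\approx1/\alpha$ continuations of length $s$ by GCD. This can be far too few for importance sampling: the sample is only guaranteed to carry about a fraction $\alpha$ of the mass $h(u)$. If we stopped here, the error factor would grow from $K$ to $K/\alpha$.

Instead, we follow the samples to the end of the string with a particle filter of width $N$, guided by the estimates that we already know how to compute. If the filter's running estimate ever becomes large, we have what we need. If it stays small, then each particle carries little true mass, because it carries at most $K$ times its estimated mass. Resampling then adds little noise, so the true mass survives to the last token, where it is observed exactly.

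In either case we regain a factor of about $N$, which cancels the loss. The error therefore does not accumulate, and each block of $s$ tokens multiplies the cost by only about $1/\alpha$.

**Algorithm Formalization.** A *weighted sample* at $u$ is a random pair $(\hat h,w)$, where $\hat h>0$ and $w$ is a sentence extending $u$. Following [8], we call it *proper* if, for every sentence $uv$,
$$\mathbb E\big[\hat h\,\mathbf 1[w=uv]\big]=G(v\mid u)\,h(uv)=h(u)\,Q(v\mid u).$$
In particular, $\mathbb E\hat h=h(u)$.

To *merge* pairs $(a_i,w_i)$ is to return $(\sum_ia_i,\ w_I)$, where $\Pr[I=i]\propto a_i$. To *average* $j$ pairs is to divide their weights by $j$ and merge them. Merging preserves the expected weight on each sentence, so an average of proper samples is proper.

A *pool* is a list of entries $(x,\omega)$, where the $x$ are valid prefixes of a common length and the weights $\omega$ are positive. Repeated prefixes count as separate entries and receive separate estimates. The algorithm has positive integer parameters $s,N,m,N_0$.

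> **Algorithm 1: NEST**
>
> **Sweep**(pool of length $t_0\ge1$, width $W$). For $t=t_0,\dots,n$:
> 1. For each entry $(x,\omega)$, set $(\hat h_x,w_x):=$ Estimate$(x)$, using fresh randomness.
> 2. Let $(Z_t,w_t)$ be the merge of the pairs $(\omega\hat h_x,w_x)$.
> 3. If $t<n$, draw $W$ entries independently with probabilities $\omega\hat h_x/Z_t$. For each draw $x$ and each valid $xa$, put $\big(xa,\ \frac{Z_t}{W\hat h_x}G(a\mid x)\big)$ in the next pool.
>
> Return all the pairs $(Z_t,w_t)$.
>
> **Estimate**$(u)$. If $|u|=n$, return $(h(u),u)$. Otherwise, return the average of $m$ independent *passes*, each computed as follows:
> 1. Extend $u$ by GCD to length $\min(n,|u|+s)$, independently $N$ times. Give each extension weight $1/N$.
> 2. Run Sweep on this pool with width $N$, and average the pairs it returns.
>
> **Decode**. Run Sweep with width $N_0$ on the pool $\{(a,G(a)):a\text{ a valid first token}\}$. Output $w_n$.

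A sweep has at most $n$ levels and makes at most $nW|\Sigma|$ direct calls to Estimate. Note that a pass averages the estimates from *all* levels of its sweep. The last level alone need not be accurate.

**Lemma 1.** *Estimate$(u)$ is proper at $u$. Every pair $(Z_t,w_t)$ of the outermost sweep in Decode is proper at $\varnothing$.*

*Proof.* We use downward induction on $|u|$. The case $|u|=n$ is immediate.

Consider a sweep started by Estimate$(u)$, or by Decode with $u=\varnothing$. In its first pool, the expected total weight on a prefix $uv$ is $G(v\mid u)$. Given a pool and its estimates, the entry $(x,\omega)$ is drawn $W\omega\hat h_x/Z_t$ times in expectation. It therefore passes expected weight $\omega\,G(a\mid x)$ to $xa$. Hence the expected weight on $uv$ is $G(v\mid u)$ at every level.

The calls in step 1 use fresh randomness and are proper by induction. So for a sentence $uvv'$ with $|uv|=t$,
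$$\mathbb E\big[Z_t\mathbf 1[w_t=uvv']\big]=G(v\mid u)\,G(v'\mid uv)\,h(uvv').$$
Thus each $(Z_t,w_t)$ is proper at $u$, and so are their averages. ∎

The next lemma says that a sweep whose running estimates stay small keeps its true mass.

**Lemma 2.** *Run Sweep with width $W$ from a fixed pool, and let $M=\sum\omega\,h(x)$ over that pool. For $K,\theta>0$, let $A$ be the event that at every level $t<n$ we have $Z_t\le\theta$ and all estimates satisfy $\hat h_x\ge h(x)/K$. Then*
$$\mathbb E\big[(Z_n-M)^2\,\mathbf 1_A\big]\le nK\theta M/W .$$

*Proof.* Let $M_t=\sum\omega\,h(x)$ over the pool at level $t$. Let $\mathcal F_t$ contain the history through step 2 of that level. By (2),
$$M_{t+1}=\sum_{i=1}^W\xi_i,\qquad \xi_i=\frac{Z_t\,h(x_i)}{W\,\hat h_{x_i}},$$
where $x_i$ is the $i$-th draw. Given $\mathcal F_t$, the $\xi_i$ are independent and each has mean $M_t/W$. So $(M_t)$ is a nonnegative martingale.

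Let $\tau$ be the first level $t<n$ at which a condition of $A$ fails, and let $\tau=n$ if there is none. On $\{\tau>t\}$ we have $\xi_i\le K\theta/W$, and hence $\mathrm{Var}(M_{t+1}\mid\mathcal F_t)\le K\theta M_t/W$. Also, $\mathbb E[M_t\mathbf 1[\tau>t]]\le\mathbb EM_{\min(t,\tau)}=M$. Summing over the levels gives
$$\mathbb E(M_\tau-M)^2\le nK\theta M/W.$$
On $A$ we have $\tau=n$. Finally, $M_n=Z_n$, because estimates at sentences are exact. ∎

We now state the condition under which NEST works. For $\alpha\in(0,1]$ and $B\ge1$, a model has **$(s,\alpha,B)$-overlap** on a grammar if every valid prefix $u$ with $|u|<n$ satisfies
$$\sum_v\min\{G(v\mid u),\ B\,Q(v\mid u)\}\ \ge\ \alpha ,$$
where $v$ ranges over continuations of length $\min(s,n-|u|)$. For $B=1$, this says that the two distributions of the next window are at total variation distance at most $1-\alpha$.

**Lemma 3.** *Assume $(s,\alpha,B)$-overlap. Let*
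$$N=\lceil128n^2/\alpha\rceil,\qquad m\ge8\ln(8nN|\Sigma|),\qquad \delta=e^{-m/8},\qquad K_j=16nB^j/\alpha .$$
*If $n-|u|\le js$, then Estimate$(u)$ returns $\hat h\ge h(u)/K_j$ with probability at least $1-\delta$. It always makes at most $n(2mnN|\Sigma|)^j$ queries.*

*Proof.* We use induction on $j$. If $|u|=n$, the estimate is exact and costs at most $n$ queries. This covers $j=0$. Otherwise, consider one pass, and write $K=K_{j-1}$. We exclude three bad events.

*The first pool is too light.* Let $x_1,\dots,x_N$ be the extensions, and put $S=\sum_i\min\{1,B\,h(x_i)/h(u)\}$. By (2) and the overlap condition, $\mathbb ES\ge N\alpha\ge128$. The summands are independent and lie in $[0,1]$, so $\mathrm{Var}\,S\le\mathbb ES$. Chebyshev's inequality gives $\Pr[S<N\alpha/2]\le4/\mathbb ES\le1/8$. Outside this event,
$$M=\frac1N\sum_ih(x_i)\ \ge\ \frac{\alpha\,h(u)}{2B}. \tag{3}$$
From now on, condition on a first pool that satisfies (3).

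*A recursive estimate is too small.* Every direct recursive call is at a prefix $x$ with $n-|x|\le(j-1)s$. By induction and a union bound, some such call returns less than $h(x)/K$ with probability at most $nN|\Sigma|\delta\le1/8$.

*No recursive estimate is too small, but every $Z_t$ is below $\theta=8nM/(\alpha K)$.* Since $K\ge16n/\alpha$, we have $\theta\le M/2$. So this event implies both the event $A$ of Lemma 2 and $Z_n<M/2$. By that lemma and Markov's inequality, its probability is at most
$$\frac{4nK\theta}{NM}=\frac{32n^2}{\alpha N}\le\frac14 .$$

Therefore, with probability at least $1/2$, some level has $Z_t\ge\theta\ge4n\,h(u)/K_j$, where the second inequality uses (3). The pass then has weight at least $4h(u)/K_j$. By Hoeffding's inequality, at least $m/4$ of the passes have such a weight, except with probability $e^{-m/8}$. In that case $\hat h\ge h(u)/K_j$.

For the cost, a pass makes at most $nN$ queries of its own. So the maximum cost $T_j$ satisfies $T_j\le mnN(1+|\Sigma|T_{j-1})$ with $T_0\le n$, which gives the stated bound. ∎

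**Theorem 2.** *Assume $(s,\alpha,B)$-overlap with known parameters, and let $k=\lceil n/s\rceil$. The implied constants below are absolute.*

- *(i) If $B=1$, then for every $\varepsilon\in(0,1)$ a decoder achieves $\mathrm{TV}(\mu,Q)\le\varepsilon$ with $\varepsilon^{-3}\alpha^{-(k+1)}(n|\Sigma|)^{O(k)}$ queries.*
- *(ii) If the distortion is at most $\kappa$, then a decoder achieves $\mathrm{KL}(\mu\|Q)\le k\ln B+\ln(32n\kappa/\alpha)$ with $\alpha^{-k}(n|\Sigma|)^{O(k)}$ queries.*

*Proof.* We may assume that $1/\alpha\le|\Sigma|^n$ and, in (i), that $1/\varepsilon\le|\Sigma|^n$. Otherwise the budget allows us to query every prefix and sample exactly. Take $N$ as in Lemma 3.

(i) Run Decode with
$$K=\frac{16n}\alpha,\qquad N_0=\Big\lceil\frac{27n^2K}{\varepsilon^3}\Big\rceil,\qquad m=\Big\lceil8\ln\frac{8n|\Sigma|(N+N_0)}{\varepsilon}\Big\rceil .$$
Then $m=O(n\log|\Sigma|)$. The cost is at most $1+nN_0(1+|\Sigma|T_k)$, which is within the claimed bound.

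Apply Lemma 2 to the outermost sweep, where $M=Z$, with $\theta=3nZ/\varepsilon$. Lemma 1 gives $\mathbb EZ_t=Z$, so some $Z_t$ exceeds $\theta$ with probability at most $\varepsilon/3$. By Lemma 3, some estimate in this sweep is too small with probability at most $nN_0|\Sigma|\delta\le\varepsilon/3$. Hence $\Pr[A^c]\le2\varepsilon/3$.

Since $(Z_n,w_n)$ is proper, every set $E$ of sentences satisfies
$$\mu(E)-Q(E)=\mathbb E\big[(1-Z_n/Z)\,\mathbf 1[w_n\in E]\big]\le\Pr[A^c]+\sqrt{\frac{nK\theta}{N_0Z}}\le\varepsilon .$$
The first inequality uses $Z_n\ge0$ on $A^c$, and Cauchy–Schwarz with Lemma 2 on $A$.

(ii) Take $m=\lceil8\ln(8nN|\Sigma|)\rceil$. Draw $w'\sim G$, and note that $(h(w'),w')$ is proper at $\varnothing$. Let $(\hat h,w)$ be its average with Estimate$(\varnothing)$, and output $w$. The cost is at most $n+T_k$.

Properness gives $\mathbb E[\hat h\mid w]=Z\,Q(w)/\mu(w)$. By Jensen's inequality, as in the variational bound for SMC [10],
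$$\mathrm{KL}(\mu\|Q)\le\mathbb E\ln(Z/\hat h).$$
We always have $\hat h\ge h(w')/2\ge\kappa^{-n}Z/2$. By Lemma 3, we have $\hat h\ge Z/(2K_k)$ except with probability $\delta\le1/n$. So the divergence is at most $\ln(2K_k)+\ln\kappa$, as claimed. ∎

It remains to derive overlap from distortion. The comparison with a two-point distribution below is the one behind optimal composition in differential privacy [11].

**Lemma 4.** *Suppose the distortion is at most $\kappa$, and let $0\le i\le s/2$ be an integer. Then $(s,\alpha,B)$-overlap holds with $B=\kappa^{s-2i}$ and $\alpha=e^{-sD(i/s)}/(s+1)$.*

*Proof.* Let $Y,Y_1,Y_2,\dots$ be independent, each equal to $\kappa$ with probability $p$ and to $1/\kappa$ otherwise. They have mean one. A concave function lies above its chord, so every mean-one variable $Y'$ with values in $[1/\kappa,\kappa]$ satisfies
$$\mathbb E\phi(Y')\ge\mathbb E\phi(Y)\qquad\text{for all concave }\phi. \tag{4}$$

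Draw the window $v$ from $G(\cdot\mid u)$. The ratio $X=Q(v\mid u)/G(v\mid u)$ is a product of $s$ factors in $[1/\kappa,\kappa]$, each with mean one given the earlier tokens. If the window is shorter than $s$, we pad the product with ones.

Each function $z\mapsto\mathbb E\min\{1,zY_1\cdots Y_j\}$ is concave. So (4) lets us replace the factors by independent copies of $Y$, starting from the last:
$$\mathbb E\min\{1,BX\}\ge\mathbb E\min\{1,BY_1\cdots Y_s\}\ge\Pr[\mathrm{Bin}(s,p)=i].$$
The left side is the sum in the definition of overlap, and (1) bounds the right side. ∎

*Proof of Theorem 1(a) and (b).* Take $s=2\lceil\sqrt{n\ln n}\,\rceil$. Then $ks\le n+s$, and both $s$ and $k\log(n|\Sigma|)$ are $O(\sqrt{n\log n})$.

For (a), apply Lemma 4 with $i=\lfloor rs\rfloor$. Since $D(i/s)\le D(r)+O(1/s)$, we get $\ln(1/\alpha)=O(s)$ and
$$k\ln\frac1\alpha\le nD(r)+O(\sqrt{n\log n}),\qquad k\ln B\le(1-2r)\,n\ln\kappa+O(\sqrt{n\log n}).$$
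Theorem 2(ii) gives the claim.

For (b), take $i=s/2$. Then $B=1$ and $\alpha^{-(k+1)}\le\lambda^{n+2s}(s+1)^{k+1}$. Theorem 2(i) gives the claim. ∎

## 4 Lower Bounds

In this section, we construct models on which no decoder improves on the exponents of NEST.

**Grammars and Models.** Fix $d\ge2$ and a function $y:\mathbb Z_d\to(0,\infty)$ with average one. In this section, $Y,Y_1,Y_2,\dots$ are independent copies of $y(a)$ for uniform $a$. The vocabulary is $\mathbb Z_d\cup\{\dashv\}$, and the grammar is
$$S::=a\,S\mid{\dashv}\qquad(a\in\mathbb Z_d).$$
With $\ell=n-1$, the sentences are the strings $v{\dashv}$ for $v\in\mathbb Z_d^\ell$.

Fix $B\ge1$ and put $\gamma=1/(2B(\max y)^\ell)$. For a secret string $\sigma\in\mathbb Z_d^\ell$, let
$$X_\sigma(v)=\prod_{i=1}^\ell y(v_i-\sigma_i).$$
The model $P_\sigma$ has a uniform next-token distribution at every prefix other than the strings $v\in\mathbb Z_d^\ell$. At those strings,
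$$P_\sigma({\dashv}\mid v)=\gamma\,\max\{1,\ BX_\sigma(v)\},$$
and the other tokens share the remaining probability equally. The reference model $P_\circ$ is defined in the same way with $P_\circ({\dashv}\mid v)=\gamma$. It has distortion one.

Under $P_\sigma$, GCD is uniform on sentences, and the target is $Q_\sigma(v{\dashv})\propto\max\{1,BX_\sigma(v)\}$. Without the maximum, nearby queries would reveal the secret one position at a time. The maximum hides it, and the next lemma shows that it does not increase the distortion.

**Lemma 5.** *Under $P_\sigma$, fix a valid prefix $u$ with $|u|<n$, and let $Y'=Q_\sigma(a\mid u)/G(a\mid u)$ for $a\sim G(\cdot\mid u)$. Then $\min y\le Y'\le\max y$, and $\mathbb E\phi(Y')\ge\mathbb E\phi(Y)$ for every concave $\phi$ on $(0,\infty)$.*

*Proof.* At the last position $Y'=1$, and the claim follows from Jensen's inequality. At other positions, $Y'$ is distributed as $g(Y)$, where $g=f/\mathbb Ef(Y)$ and
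$$f(z)=\mathbb E\max\{1,\ b_0\,z\,Y_1\cdots Y_j\}$$
for some $b_0>0$ and $j\ge0$.

The function $g$ is continuous and nondecreasing, and $g(z)/z$ is nonincreasing. Since $\mathbb Eg(Y)=\mathbb EY$, some $z_0\in[\min y,\max y]$ has $g(z_0)=z_0$. The two monotonicity properties then place $g(z)$ between $z$ and $z_0$ for every $z$. This proves the first claim.

For the second, subtract from $\phi$ a supporting line at $z_0$. This does not change $\mathbb E\phi(Y')-\mathbb E\phi(Y)$, because the two means agree. Now $\phi$ is concave with its maximum at $z_0$, so $\phi(g(z))\ge\phi(z)$ for every $z$. ∎

**Lemma 6.** *Let $\rho=\Pr[BY_1\cdots Y_\ell>1]$. For every decoder making at most $T$ queries, there is a secret $\sigma$ such that its output on $P_\sigma$ satisfies*
$$\mathrm{TV}(\mu,Q_\sigma)\ge1-\frac1B-(T+1)\rho,\qquad \mathrm{KL}(\mu\|Q_\sigma)\ge\big(1-(T+1)\rho\big)\ln B-\ln2 .$$

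*Proof.* Identify each sentence $v{\dashv}$ with $v$, and let $E_\sigma=\{v:BX_\sigma(v)>1\}$. The models $P_\sigma$ and $P_\circ$ answer every query outside $E_\sigma$ identically. For uniform $\sigma$, any fixed $v$ lies in $E_\sigma$ with probability $\rho$.

Run the decoder on $P_\circ$ and then draw $\sigma$. With probability at least $1-(T+1)\rho$, neither the output nor any query lies in $E_\sigma$. In that case, the run on $P_\sigma$ with the same coins is identical. Hence some $\sigma$ has $\mu(E_\sigma^c)\ge1-(T+1)\rho$.

On the other hand, $\max\{1,BX_\sigma(v)\}$ has average at least $B$ and equals one outside $E_\sigma$. So $Q_\sigma(E_\sigma^c)\le1/B$, which gives the first bound. For the second, data processing on the event $E_\sigma$ gives
$$\mathrm{KL}(\mu\|Q_\sigma)\ge\mu(E_\sigma^c)\ln B-\ln2 . \qquad ∎$$

**Results.** For rational $\kappa$, choose $d$ so that $pd$ is an integer. Let $y=\kappa$ on $pd$ residues and $y=1/\kappa$ on the others. By Lemma 5, every $P_\sigma$ has distortion at most $\kappa$.

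*Proof of Theorem 1(c) and (d).* For (c), take $B=\kappa^{(1-2r)\ell}$. By (1),
$$\rho=\Pr[\mathrm{Bin}(\ell,p)>r\ell]\le e^{-\ell D(r)},$$
so $(T+1)\rho\le1/n$. Apply Lemma 6 and use $(1-1/n)\ell\ge n-2$.

For (d), take $B=2/(1-\varepsilon)$. Since $\mathbb E\sqrt Y=1/\lambda$, Markov's inequality gives $\rho\le\sqrt B\,\lambda^{-\ell}$. Lemma 6 forces $(T+1)\rho\ge(1-\varepsilon)/2$, and the claim follows. ∎

By the chain rule and (4) with $\phi=\ln$, GCD has $\mathrm{KL}(G\|Q)\le(1-2p)\,n\ln\kappa$ on every model of distortion at most $\kappa$. Letting $r$ decrease to $p$ in part (c) shows that no decoder with $e^{o(n)}$ queries improves the leading constant.

We next compare NEST with existing methods. Call a decoder *oblivious with $T$ candidates* on this family if its output is always one of $T$ random strings whose joint distribution does not depend on $\sigma$. The choice among the candidates may depend on $\sigma$ arbitrarily.

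Rejection sampling, importance resampling from GCD, and Metropolis–Hastings with independent GCD proposals are oblivious. So is standard SMC with the GCD proposal and the local mask normalizers as weights, because all its weights are equal until the last token.

ASAp and constrained adaptive rejection sampling (CARS) [3] are also oblivious. The weights they have observed determine how often they revisit old strings. But conditioned on leaving the stored trie, they leave at a prefix $x$ with probability proportional to $P(x)$, and continue by GCD or by $P$. Up to length $\ell$, none of this depends on $\sigma$. For a run of $T$ iterations, the candidates are the first $T$ distinct strings of $\mathbb Z_d^\ell$ that an unending run would visit.

**Proposition 1.** *Fix a rational $\kappa>1$ and $\varepsilon<1$, and take $B=\kappa^\ell$. An oblivious decoder with $\mathrm{TV}(\mu,Q_\sigma)\le\varepsilon$ for all $\sigma$ needs*
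$$T\ge\kappa^{\,n(\kappa-1)/(\kappa+1)}\,e^{-O(\sqrt{n\log n})}$$
*candidates.*

*Proof.* We follow the argument of [7]. For this $B$ the maximum is inactive, so $Q_\sigma(v)=d^{-\ell}X_\sigma(v)$. Under $Q_\sigma$, the variable $\ln X_\sigma$ is a sum of $\ell$ independent bounded terms, each with mean $I=\frac{\kappa-1}{\kappa+1}\ln\kappa$. By Chebyshev's inequality, the set
$$F_\sigma=\{v:\ln X_\sigma(v)\ge\ell I-\sqrt{n\ln n}\}$$
has $Q_\sigma(F_\sigma)=1-o(1)$.

For fixed $v$ and uniform $\sigma$, we have $\mathbb EX_\sigma(v)=1$. By Markov's inequality and a union bound, some candidate lies in $F_\sigma$ with probability at most $Te^{-\ell I+\sqrt{n\ln n}}$. This probability must be at least $1-\varepsilon-o(1)$. ∎

The exponent of $\alpha$ in Theorem 2(i) is also optimal, including the extra $+1$.

**Theorem 3.** *Let $k,b\ge1$ be integers, and put $s=2b+1$, $n=ks$, and $\alpha=2^{-b-1}$. There is a regular grammar over $\{0,1\}$ on which total variation error $1/4$, for all models with $(s,\alpha,1)$-overlap, requires at least $\frac14(2\alpha)^{-(k+1)}-1$ queries.*

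*Proof.* Call a position *free* if it lies in $[1,b]$, or in $[js+b+1,\ js+2b]$ for some $0\le j<k$. The grammar requires the token $0$ at every other position, including the last. It has $R=2^{(k+1)b}$ sentences.

The model is uniform except at the last position. There, $0$ has probability $1/2$ if it completes a secret sentence $\sigma$, and probability $1/(2R+2)$ otherwise. Up to a common factor, $h(u)=1+2^f$ if $u$ is a prefix of $\sigma$ containing $f$ free positions, and $h(u)=1$ at every other valid prefix.

We check the overlap at $u$.

- If $u$ is not a prefix of $\sigma$, the overlap is $1$.
- If $u$ is a prefix of $\sigma$ and $|u|\le b$, every ratio $h(uv)/h(u)$ is at least $1/(1+2^b)\ge\alpha$.
- If $u$ is a prefix of $\sigma$ and $|u|>b$, the next window has at most $b$ free positions. The continuation $v$ along $\sigma$ then has $Q(v\mid u)\ge G(v\mid u)\ge2^{-b}$.

Finally, $Q(\sigma)>1/2$. Compare with the model that has no secret, as in Lemma 6. A decoder with $T$ queries outputs $\sigma$ with probability at most $(T+1)/R$ for some $\sigma$. Hence $T+1\ge R/4$. ∎

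Here $n=O(k\log(1/\alpha))$. So for each fixed $k$, Theorems 2(i) and 3 match up to a power of $\log(1/\alpha)$.

Our last result explains the constant $\lambda$. For a positive mean-one variable $Y$, put
$$C(Y)=-\ln\min_{0\le\beta\le1}\mathbb EY^\beta .$$
When $Y=Q(a\mid u)/G(a\mid u)$ with $a\sim G(\cdot\mid u)$, this is the *Chernoff information* between the two next-token distributions at $u$. For the two-point variable of Lemma 4, it equals $\ln\lambda$.

**Theorem 4.** *Fix $C>0$ and $\varepsilon\in(0,1)$, and consider models whose Chernoff information is at most $C$ at every valid prefix. For every grammar over a fixed vocabulary, $e^{nC+o(n)}$ queries suffice for total variation error $\varepsilon$. For some regular grammar depending only on $C$, at least $\big(\frac{1-\varepsilon}2\big)^2e^{(n-1)C}-1$ queries are necessary.*

*Proof.* Fix $\eta>0$. Lemma 7 in the appendix gives $(s,\ c_\eta e^{-s(C+2\eta)},\ 1)$-overlap for every $s$, with a constant $c_\eta>0$. With $s=\lceil\sqrt n\,\rceil$, Theorem 2(i) uses $\exp\big(n(C+2\eta)+O_\eta(\sqrt n\log n)\big)$ queries. Letting $\eta\to0$ slowly proves the upper bound.

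For the lower bound, choose $d>e^C$ and $y(a)=t+(1-t)\,d\,\mathbf 1[a=0]$. The value $C(Y)$ is continuous in $t\in(0,1]$ and vanishes at $t=1$. It exceeds $C$ for small $t$, because $\mathbb EY^\beta\le d^{\beta-1}+t^\beta$ for every $\beta\in(0,1]$. So we can choose $t$ with $C(Y)=C$.

By Lemma 5 with $\phi(z)=z^\beta$, every $P_\sigma$ satisfies the hypothesis. Markov's inequality at the minimizing $\beta$ gives $\rho\le Be^{-\ell C}$. Lemma 6 with $B=2/(1-\varepsilon)$ finishes the proof. ∎

**Discussion and Limitations.** The analysis of NEST uses only that $G$ has computable conditionals and is supported on exactly the sentences. It therefore also applies when GCD is replaced by a corrected proposal with these properties. Proposals that reduce the bias of GCD are studied in [19, 20].

The conditions on distortion and overlap are required at *all* valid prefixes, including those that $Q$ rarely visits. We have not measured these quantities on trained models. The lower bounds are worst-case statements about black-box access.

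The overhead $\exp(O(\sqrt{n\log n}))$ is large, so NEST as analyzed here is not a practical decoder. We do not know whether this overhead can be made polynomial.

## 5 Related Work

**Aligned Decoding.** The GAD problem and the EFG are due to Park et al. [1]. CARS [3] gives exact samples by pruning invalid prefixes, and the methods of [4, 5] converge as their budgets grow. Theorem 1(c) and (d) apply to all of them. Proposition 1 does not cover Markov chains that resample suffixes.

Botta et al. [6] prove an exponential query lower bound by hiding a single string, and Pachet and Roy [13] prove computational hardness of conditioning. Neither result bounds the distortion. Lemma 6 uses the same kind of hiding argument as [6], and Lemma 5 makes it compatible with bounded distortion.

**Sampling with Approximate Values.** Sinclair and Jerrum [14] showed that crude estimates of subtree weights suffice for accurate sampling. Rohatgi et al. [15] brought this idea to language models, and Golowich et al. [16] and Zhu and Lu [17] proved such guarantees for SMC. Our final step, Decode, is a guarantee of this type. Those works take the value estimates as given, whereas NEST must build them from the weights of complete sentences.

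The action-level coverage assumption of [16] is the upper half of our distortion condition. Zhu and Lu instead bound the Bellman error of a given guide. Under that different assumption, they obtain exponential upper and lower bounds whose exponents differ by a constant factor.

**Importance Sampling and Nested Filters.** Chatterjee and Diaconis [7] identified $e^{\mathrm{KL}}$ as the sample size of importance sampling when the log-weights concentrate. Nesting properly weighted samplers is due to Naesseth et al. [8], and guiding a filter by pilot runs is surveyed in [9]. Chernoff information is the classical error exponent of hypothesis testing [12]. Lemma 7 is an analogue of Hayashi's theorem that adaptivity does not improve this exponent [18].

To our knowledge, the new ingredient is Lemma 3: averaging over the levels of a sweep repays the loss from undersampling, so the estimation error does not compound. We also know of no earlier determination of the trade-off in Theorem 1.

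## 6 Conclusion

We determined, to first order in the length, the worst-case trade-off between queries and bias for grammar-aligned decoding under bounded distortion. In this setting, ASAp can be improved by an exponential factor, past the importance sampling barrier and down to the Chernoff exponent. No black-box decoder has a smaller exponent. It remains open whether this exponent can be reached with polynomial overhead, and whether one or two levels of nesting already help on real decoding tasks.

## Appendix

### A From Chernoff Information to Overlap

**Lemma 7.** *For all $C,\eta>0$, there is a constant $c_\eta\in(0,1]$, depending only on $C$ and $\eta$, with the following property. If the Chernoff information is at most $C$ at every valid prefix, then $(s,\ c_\eta e^{-s(C+2\eta)},\ 1)$-overlap holds for every $s$.*

*Proof.* We first truncate. Let $Y$ be positive with mean one and $C(Y)\le C$. For $\Lambda\ge4$, put $\zeta=\Lambda^{-1/2}$ and
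$$F(\beta)=\mathbb E\big[Y^\beta\,\mathbf 1[\,|\ln Y|\le\Lambda\,]\big].$$

Let $\beta\in[\zeta,1-\zeta]$. Then $Y^\beta\le e^{-\zeta\Lambda}$ when $\ln Y<-\Lambda$, and $Y^\beta\le e^{-\zeta\Lambda}Y$ when $\ln Y>\Lambda$. Hence $F(\beta)\ge e^{-C}-2e^{-\zeta\Lambda}$.

On $[0,1]$, the function $F$ is convex and takes values in $[0,1]$. So $F(\beta)\ge F(\zeta)-\zeta$ for $\beta<\zeta$, and $F(\beta)\ge F(1-\zeta)-\zeta$ for $\beta>1-\zeta$. We can therefore choose $\Lambda$, depending only on $C$ and $\eta$, such that
$$F(\beta)\ge e^{-C-\eta}\qquad\text{for all }\beta\in[0,1]. \tag{5}$$

Now put $\nu=8\eta/\Lambda^2$ and $\psi(z)=-\nu^{-1}\ln(1+e^{-\nu z})$. Then $\psi(z)\le\min\{0,z\}$, $0<\psi'<1$, and $\psi''\ge-\nu/4$. When $|\ln Y|\le\Lambda$, Taylor's theorem gives
$$\psi(z+\ln Y)\ge\psi(z)+\psi'(z)\ln Y-\eta .$$
Applying (5) with $\beta=\psi'(z)$, we obtain
$$\mathbb E\,e^{\psi(z+\ln Y)}\ge e^{\psi(z)}\,e^{-C-2\eta}\qquad\text{for every real }z.$$

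Apply this inequality conditionally at each token of a window $v\sim G(\cdot\mid u)$ of length at most $s$. With $X=Q(v\mid u)/G(v\mid u)$,
$$\mathbb E\min\{1,X\}\ \ge\ \mathbb E\,e^{\psi(\ln X)}\ \ge\ e^{\psi(0)}\,e^{-s(C+2\eta)} .$$
This proves the lemma with $c_\eta=e^{\psi(0)}=2^{-1/\nu}$. ∎
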